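# Memory-Optimal Tracking of a Drifting Binary Stream Takes Inverse-Ackermann Many Bit Probes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A learner with $b$ bits of state can follow the slowly drifting bias of a binary stream with mean squared error $O(2^{-b})$, and no smaller order is possible. This paper determines, up to an additive constant, how many of those bits an update must touch. Learners are randomized and have no external clock. They are charged for the worst-case number of state bits read or written per observation, and readout is free. The bias may move by $2^{-b}$ per step in root mean square and by $2^{-3b/2}$ in mean. For every sufficiently large constant $K$ and all large $b$, the least number of probes that attains error $K2^{-b}$ lies between $\alpha(b)-7$ and $\alpha(b)+5$, where $\alpha$ is the inverse Ackermann function.**

The upper bound runs the binomial chain of the Brain-CA Estimator exactly, on a subsequence of the observations, with a constant number of extra bits. The lower bound covers every encoding, update rule and readout in the model. It depends on drift: if the bias is constant, six probes give long-run error $O(2^{-b})$ at every width.

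## I. Introduction

Hardware-native learning aims to reach full statistical accuracy using only local operations on stored bits. The Brain-CA Estimator of Felix [1] comes close. It compares its state with random bits, nudges the state by one unit after a wrong prediction, and settles into a binomial law with variance $O(2^{-b})$. The nudge, however, is an integer increment whose carry can cross the whole word. The remedy proposed in [1] locates the end of the carry off-cycle with a priority encoder, which still reads the word.

This leaves a basic question. Is the long-range dependence a feature of binary counting, or does every learner that uses its memory fully need it? We show that randomness removes almost all of it, and that no design removes the rest.

Two lines of work are closest. The first counts states. The fixed-width chain of [1] is that of Samaniego [2]. Leighton and Rivest [3] proved that every randomized $N$-state estimator has long-run mean squared error $\Omega(1/N)$ for some constant bias. Berg, Ordentlich and Shayevitz [4] attained this order deterministically. That literature [5], including recent work on reusing workspace [6], measures the memory stored and leaves access to it unrestricted.

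The second line counts the bits probed by deterministic counters. Logarithmically many reads are necessary [7], and they suffice when a constant number of bits are redundant [8]–[10]. With no redundancy at all, linearly many are necessary [11]. These lower bounds do not apply to a randomized learner, which may skip observations, make errors, and avoid counting altogether.

**Contributions.** All results concern the clockless model of Sec. II-A.

1) *No constant number of probes is enough (primary result).* For fixed $K$ and large $b$, every learner with error at most $K2^{-b}$ under drift makes at least $\alpha(b)-7$ probes (Sec. IV).

2) *A matching learner.* With $\alpha(b)+5$ probes, the error under drift is $O(2^{-b})$. A carry records its position in the bits it has already passed (Secs. II–III).

3) *Adaptation is the cause.* When only constant biases are required, six probes attain long-run error $O(2^{-b})$ (Sec. V).

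Inverse-Ackermann bounds for carries are known in a different setting, the size of constant-depth circuits [12]. Our lower bound uses sunflowers [13] whose size is compared with their first index, in the manner of Paris and Harrington [14]. Its final count follows the style of length bounds for controlled sequences [15]. The six-probe learner combines the test-then-step design of [4] with a nearest-neighbor variant of the nested hysteresis of Owen and Horowitz [16].

## II. The Model and the Learner

### A. Probes and Risk

A *$b$-bit learner with $q$ probes* has a state $S_t\in\{0,1\}^b$, a fixed initial state, and a readout $p:\{0,1\}^b\to[0,1]$. On observing $x_t\in\{0,1\}$ it draws a fresh decision tree from a distribution that depends only on $x_t$. The tree adaptively probes at most $q$ positions of $S_t$ and may overwrite those positions, producing $S_{t+1}$. Nothing else is remembered.

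Put $N=2^b$. An *environment* is a random sequence $\theta_t\in[0,1]$, independent of the learner's coins. Given this sequence, the $x_t$ are independent $\mathrm{Bernoulli}(\theta_t)$ bits. The environment is *admissible* if, conditionally on $\theta_0,\dots,\theta_t$,

$$\mathrm E(\theta_{t+1}-\theta_t)^2\le N^{-2},\qquad |\mathrm E(\theta_{t+1}-\theta_t)|\le N^{-3/2}. \tag{1}$$

This class includes constant biases and ramps or sinusoids of slope at most $N^{-3/2}$. It also includes switches of any size that occur with probability $N^{-2}$ per step. The *tracking risk* is

$$R=\sup_{\text{admissible}}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathrm E\,(p(S_t)-\theta_t)^2 .$$

By [3], $R=\Omega(2^{-b})$ for every learner. The Brain-CA Estimator has $R=O(2^{-b})$ (Appendix A). We call $\log_2(2^bR)$ the *redundancy* of a learner.

Write $f^{(k)}$ for the $k$-fold iterate of $f$. Define

$$A_1(k)=2k,\qquad A_{d+1}(k)=A_d^{(k)}(1),$$

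$$\alpha_d(b)=\min\{k\ge1:A_d(k)\ge b\},\qquad \alpha(b)=\min\{d:A_d(3)\ge b\}.$$

Thus $A_2(k)=2^k$, $A_3(k)$ is a tower of $k$ twos, and $A_4(3)=65536$. For every $d$ we have $A_d(1)=2$ and $A_d(2)=4$.

### B. State Representation

The state consists of an $n$-bit payload with $n$ even, $r$ spare bits, a busy bit, and a direction bit $u$. All start at 0. The value $u=0$ means increment and $u=1$ means decrement.

A payload bit is *blank* if it equals $u$, and a spare bit is blank if it equals 0. Otherwise the bit is *raised*. The payload is cut into two-bit *digits* $1,\dots,n/2$, least significant first. Digits are read with blank as 0 and raised as 1, so a decrement also becomes an increment.

**Lemma 1 (Flag tree).** *Let $2\le n\le A_d(r)$. There is an ordered tree of height at most $d$, with leaves $1,\dots,n/2$, in which every non-root node has its own bit position, called its flag, and the following hold.*

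*(i) The first child of every internal node is a leaf.*

*(ii) The flags of a node's children lie among the spare bits and the digits that precede the node's first leaf.*

*Proof.* Build the tree from left to right, keeping a pool of unused positions that initially holds the spare bits. A new leaf adds the two bits of its digit to the pool. A new internal node of type $e$ empties the pool, creating one child for each position. If $e=1$, all its children are leaves. Otherwise the first is a leaf and the others have type $e-1$.

A type-$e$ node that starts with a pool of size $k$ ends with a pool of size $A_e(k)$. This is clear for $e=1$. For $e>1$, the first child leaves $2=A_{e-1}(1)$ positions, and each later child applies $A_{e-1}$ once more. A root of type $d$ therefore covers at least $A_d(r)$ payload bits. Delete everything after leaf $n/2$. □

Let $P_j$ be the set of flags on the path to leaf $j$. By (i), $P_1$ is a single spare bit and $|P_{j+1}\setminus P_j|\le2$.

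### C. Update Algorithm

**Algorithm 1** Update on observation $x$

Draw $j=0$ with probability $1/2$, and each $j\in\{1,\dots,n/2\}$ with probability $4^{-1-\lfloor\log_2j\rfloor}$. With the remaining probability, do nothing.

- **If** $j=0$ and the busy bit is 0:
  - Select the $i$-th most significant payload bit with probability $2^{-i}$, and no bit with probability $2^{-n}$.
  - If a bit is selected and differs from $x$, set $u\leftarrow1-x$, set the busy bit, and raise $P_1$.
- **If** $j\ge1$ and every flag of $P_j$ is raised:
  - If digit $j$ is less than 3, increment it, blank $P_j$, and clear the busy bit.
  - Otherwise blank digit $j$, blank $P_j\setminus P_{j+1}$, and then raise $P_{j+1}\setminus P_j$.

Call a step *live* if $j=0$ is drawn while the busy bit is 0. Put $Q=2^n$.

**Lemma 2 (Exact simulation).** *Algorithm 1 makes at most $d+5$ probes. From one live step to the next, the integer value $v$ of the payload moves with probabilities*

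$$\Pr[v\to v+1]=\theta_t\,\frac{Q-1-v}{Q},\qquad \Pr[v\to v-1]=(1-\theta_t)\,\frac vQ, \tag{2}$$

*and otherwise stays fixed.*

*Proof.* The selected bit is 1 with probability $v/Q$ and 0 with probability $(Q-1-v)/Q$. So carries start with the probabilities in (2), and they cannot overflow.

During a carry the following invariant holds for some $j$. Digits $j,j+1,\dots$ are unchanged. The earlier digits originally equaled 3. Among those earlier digits and the spare bits, exactly the positions in $P_j$ are raised.

Consider another leaf $i\ne j$. Its path leaves the path of $j$ at a common ancestor. By (ii), the flag of the next node toward $i$ is a spare bit or lies in a digit before $j$. That flag is not in $P_j$, so it is blank. Hence only the test for $j$ can pass, whatever the higher digits contain. Its action either restores the invariant at $j+1$ or completes the increment. When the learner is not busy, all spare bits are blank and no leaf's test passes.

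A live step touches at most four positions. A carry step touches $u$, at most $d$ flags, one digit, and either the busy bit or at most two new flags. □

The readout is $p=v/(Q-1)$. In a busy state, $v$ denotes the value the carry will produce, which the state determines. For a constant bias, (2) is the chain of [1], [2], whose stationary law is $\mathrm{Binomial}(Q-1,\theta)$.

## III. Probe Profile

Observations that arrive during a carry are lost. Moreover, the payload can cross the same long-carry boundary many times in succession. Appendix A shows that these effects cost only a constant factor.

**Theorem 1 (Upper bound).** *There is an absolute constant $C$ with the following property. If $d,r\ge1$ and $b\le A_d(r)$, then some $b$-bit learner with $d+5$ probes has $R\le C\,2^{r-b}$. In particular, $\alpha(b)+5$ probes suffice for $R\le 8C\,2^{-b}$.*

TABLE I. Worst-case probes per observation at error $O(2^{-b})$, for large $b$.

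| Learner | Bias | Probes |
|---|---|---|
| Brain-CA Estimator [1] | drifting | $\Theta(b)$ |
| Any deterministic learner | constant or drifting | $\ge\log_2b-O(1)$ |
| Algorithm 1 | drifting | $\le\alpha(b)+5$ |
| Any learner (Sec. IV) | drifting | $\ge\alpha(b)-7$ |
| Learner of Sec. V | constant | $\le6$ |

The deterministic row is the counting argument familiar from [7]. Two trees of depth $q$ mention fewer than $2^{q+1}$ positions, and the bound of [3] applies to those positions alone.

## IV. Analytical Foundations: Why Fewer Probes Fail

**Theorem 2 (Lower bound).** *There is an absolute constant $c$ with the following property. If a $b$-bit learner with $q\ge1$ probes has $R\le K2^{-b}$, where $K\ge2$, then*

$$b\le A_{q+5}\big(\lceil c\,(q+\log_2K)\rceil\big).$$

The proof is in Appendix B. In outline, posterior means place the states of any such learner along a line of length $\Theta(N)$, with a bounded mean squared step. Carrying information along this line requires new update rules at every scale. Suppose many of these rules test the same few control bits and otherwise test disjoint bits. Then they also fire in many unintended states. A long unintended jump uses up the bound on the squared step, while a short one requires a redundant state. Avoiding both costs forces the tests into a tree like that of Lemma 1.

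**Corollary 1 (Probe complexity).** *For every $K\ge\max(2,8C)$ and all $b\ge b_0(K)$, the least number of probes with which $R\le K2^{-b}$ is attainable lies in $[\alpha(b)-7,\ \alpha(b)+5]$.*

*Proof.* Theorem 1 gives the upper bound. By Theorem 2, $q$ is large when $b$ is. Since $A_d(4)\ge2^d$, eventually $\lceil c(q+\log_2K)\rceil\le A_{q+5}(4)$. Then

$$b\le A_{q+5}(A_{q+5}(4))=A_{q+6}(4)=A_{q+7}(3).\qquad\square$$

The two theorems also bracket the tradeoff at a fixed $q\ge6$. The best redundancy lies between $\alpha_{q+5}(b)/c-q-O(1)$ and $\alpha_{q-5}(b)+O(1)$. In particular, it is unbounded.

## V. Constant Bias: The Six-Probe Result

**Theorem 3 (No barrier without drift).** *For every $b$, some $b$-bit learner with six probes has long-run average squared error $O(2^{-b})$, uniformly over constant biases $\theta\in[0,1]$.*

The proof is in Appendix C. This learner relies on widely separated time scales, and we claim no bound on its settling time. It shows that Theorem 2 cannot follow from stationary accuracy alone.

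## VI. Conclusion

A clockless learner cannot combine error $O(2^{-b})$, tracking under (1), and a number of probes independent of $b$. The first two properties together cost $\alpha(b)+O(1)$ probes. The binomial chain, suitably encoded, attains that cost.

**Limitations.** The lower bound is asymptotic and excludes nothing at practical widths, since $\alpha(b)\le4$ for $b\le65536$. The model charges for every position touched. It therefore does not constrain circuits that update all bits in parallel, or learners driven by a shared clock. Readout and random bits are not charged. The constant $C$ is not optimized, and no hardware synthesis is reported.

## Appendix A. Proof of Theorem 1

If $b-r$ is bounded by an absolute constant, the claim follows from $R\le1$. Otherwise use Algorithm 1, with $n$ the largest even integer at most $b-r-2$. We show that $R=O(1/Q)$. Since $Q\le N$, the bounds (1) hold with $Q$ in place of $N$. Below, $\mathrm{poly}$ denotes a fixed polynomial in $n$.

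Cut time into blocks, each ending when $k=n^6$ further live steps and their carries are complete. Condition on the history at the start of a block and reset the time to 0. Let $\tau$ be the length of the block and put $e_t=p_t-\theta_t$.

*Step 1: Little changes within a block.* Let $\bar\tau$ be the time until the draws of $j$ contain $k$ successive copies of $(0,1,\dots,n/2)$ as a subsequence. Then $\tau\le\bar\tau$, the variable $\bar\tau$ is independent of the environment, and $\mathrm E\bar\tau^3\le\mathrm{poly}$.

Put $\Delta=\max_{t\le\bar\tau}|\theta_t-\theta_0|$. Doob's inequality and (1) give $\mathrm E[\Delta^2\mid\bar\tau]\le8\bar\tau/Q^2+2\bar\tau^2/Q^3$. Hence

$$\mathrm E\Delta^2\le \mathrm E[\bar\tau\Delta^2]\le\mathrm{poly}/Q^2,\qquad \max_{t\le\tau}|p_t-p_0|\le2k/Q. \tag{3}$$

*Step 2: $\mathrm E\tau=O(k)$.* A carry across the edge $\{v-1,v\}$ reaches leaf $\ell+1$ only if $4^\ell$ divides $v$. Its expected duration is therefore at most

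$$\mathrm{cost}(v)=\sum_{0\le\ell<n/2}4(\ell+1)^2\,\mathbf 1\{4^\ell\text{ divides }v\}=O(n^3).$$

So $\mathrm E\tau$ is at most $2k$ plus the expected total cost of the edges crossed.

Couple the $k$ increments with independent increments whose law is (2) frozen at $(\theta_0,v_0)$. By (3), the coupling fails with probability at most $\mathrm{poly}/Q$. Failure thus contributes $o(1)$ to the expected cost.

With its holding steps deleted, the frozen walk is a simple random walk on $\mathbb Z$, possibly biased. Its probability of returning after $2i$ jumps is at most $\binom{2i}{i}4^{-i}$. Put $m=\min(4^\ell,k)$. Any $m$ consecutive positions of the walk include at most one distinct multiple of $4^\ell$, and that point is visited $O(\sqrt m)$ times in expectation. The expected number of visits to multiples of $4^\ell$ is therefore $O(k/\sqrt m)=O(k2^{-\ell}+\sqrt k)$. Summing over $\ell$ gives

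$$\mathrm E\tau=O(k+n^3\sqrt k)=O(k).$$

*Step 3: Contraction.* At a live step, $p$ changes by at most $2/Q$, with conditional mean $-e_t/Q$. Thus $p_\tau-p_0$ is the sum of three terms:

- the term $-ke_0/Q$;
- a martingale with second moment at most $4k/Q^2$;
- a remainder of size at most $k(\Delta+2k/Q)/Q$.

Similarly, $\theta_\tau-\theta_0$ is a stopped martingale with second moment at most $\mathrm E\tau/Q^2$, plus a term of size at most $\tau Q^{-3/2}$. For large $n$, Steps 1 and 2 give

$$\mathrm Ee_\tau^2\le\Big(1-\frac kQ\Big)^2e_0^2+O(kQ^{-3/2})|e_0|+O(k/Q^2)\le\Big(1-\frac kQ\Big)e_0^2+O(k/Q^2).$$

Consequently the mean squared error at the starts of blocks has limit superior $O(1/Q)$.

By (3), the expected loss within a block is at most $3e_0^2\,\mathrm E\tau+\mathrm{poly}/Q^2=O(k(e_0^2+1/Q))$. The first $T$ steps are covered by $\lceil T/k\rceil$ blocks. Hence $R=O(1/Q)$, and $Q\ge2^{b-r-3}$. □

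Step 3 with $k=\tau=1$ also shows that the fixed-width Brain-CA Estimator has $R=O(2^{-b})$. Its readout differs from ours by at most $1/Q$.

## Appendix B. Proof of Theorem 2

**Notation.** A *literal* is a position together with a value. A *move* $m$ consists of an observation $x$, a *guard* of at most $q$ literals on distinct positions, and a nonempty set $V(m)$ of guarded positions to flip. A state $s$ *enables* $m$ if it satisfies the guard, and the result is written $s+m$. The map $s\mapsto s+m$ is injective.

The *rate* $w(m)$ is the probability that the tree drawn for $x$ has a leaf with this guard and these flips. On observation $x$, an enabled move is executed with probability $w(m)$. A tree has at most $2^q$ leaves, so

$$\sum_mw(m)\le2^{q+1}. \tag{4}$$

### B.1. Placing the States on a Line

**Lemma 3 (Levels and currents).** *There is an integer $L\le K^{O(1)}$ such that, if $N\ge L$, the following objects exist:*

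- *a set $U$ of states, with levels $h(s)\in\mathbb R$ and masses $\mu(s)\ge0$ of total at most $N$;*
- *disjoint intervals, called bands, and a set $Y$ of integers, called sites, with $N/L\le|Y|\le N$, each site lying in a band at distance at least $\sqrt N/8$ from its ends;*
- *continuous functions $J_\Phi$ on the bands, additive in $\Phi\subseteq U$.*

*They have three properties.*

**(P1)** *We have $\sum_mw(m)e(m)\le L$, where*

$$e(m)=\frac1N\sum_{s\in U\text{ enabling }m}\mu(s)\min\{|h(s+m)-h(s)|^2,\sqrt N\}.$$

*The minimum is read as $\sqrt N$ when $s+m\notin U$.*

**(P2)** *Call $s$ a neighbor of a point $y$ if $J_{\{s\}}(y)>0$. Every neighbor satisfies $|h(s)-y|<L$. Every site $y$ has at most $L$ neighbors and satisfies $J_U(y)\ge1$.*

**(P3)** *For each $\Phi$ there is a finite measure $\nu_\Phi$ such that $J_\Phi(y)+\int(u-y)_+\,d\nu_\Phi(u)$ is convex on each band. For each $s\in U\setminus\Phi$ and each enabled $m$ with $s+m\in\Phi$, this measure has an atom of mass at most $\mu(s)w(m)$ within distance $L$ of $h(s)$. The rest of $\nu_\Phi$ is called foreign. The foreign mass, summed over any family of disjoint sets $\Phi$, is at most $L\sqrt N$.*

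*Proof.* We take $L$ to be a sufficiently large fixed power of $K$, rounded up.

*Step 1: The environment.* Put

$$a=10\sqrt K,\qquad B=10^8K^2,\qquad \rho=\frac1{2a^2N},\qquad W=\Big\lceil\frac{\sqrt N}{6B}\Big\rceil .$$

Then $3B\le\sqrt N/W\le6B$. Choose centers $c_1,\dots,c_W\in[1/3,2/3]$ spaced $2B/\sqrt N$ apart. Draw $Z$ uniformly from $\{1,\dots,W\}$, once. Let $\sigma_t$ be an independent uniform sign, redrawn with probability $\rho$ at each step. Set

$$\theta_t=c_Z+\sigma_t\,a/\sqrt N\in[1/4,3/4].$$

This environment satisfies (1).

The Cesàro limit of the law of $(Z,\sigma_t,S_t)$ is stationary. Let $(Z,\sigma,S)$ have this law, let $x$ be the next observation, and let $S'$ be the next state. Then $\mathrm E(p(S)-\theta)^2\le K/N$. Given $(S,x)$, the state $S'$ is independent of $(Z,\sigma)$.

For a function $\xi$ of $(Z,\sigma)$, Bayes' rule gives

$$\mathrm E[\xi\mid S,x]-\mathrm E[\xi\mid S]=\mathrm E[\xi(\theta-g)\mid S]\,\frac{x-g}{g(1-g)},\qquad g=\mathrm E[\theta\mid S]. \tag{5}$$

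The last factor has absolute value at most 4. The same identity holds conditionally on $Z$.

*Step 2: Assigning states to centers.* Let $\pi_z(s)=\Pr[Z=z\mid S=s]$, and let $\tilde\pi$ be the posterior vector given $(S,x)$. By (5),

$$\mathrm E\|\tilde\pi-\pi(S)\|_2^2\le16\,\mathrm E(\theta-g)^2\le16K/N.$$

Both $\pi(S)$ and $\pi(S')$ are conditional expectations of $\tilde\pi$, and they have the same law. They are therefore equally far from $\tilde\pi$ in $L^2$. It follows that $\mathrm E|\pi_Z(S')-\pi_Z(S)|\le8\sqrt{K/N}$.

Averaging over thresholds gives a $\lambda\in(1/2,3/4)$ for which the disjoint sets $U_z=\{s:\pi_z(s)>\lambda\}$ satisfy

$$\Pr[\text{exactly one of }S,S'\text{ lies in }U_Z]\le32\sqrt{K/N}. \tag{6}$$

The center nearest to $p(S)$ differs from $c_Z$ with probability at most $4K/B^2$. So

$$\mathrm E[1-\pi_Z(S)]=\mathrm E\Big[1-\sum_z\pi_z(S)^2\Big]\le2\,\mathrm E[1-\max_z\pi_z(S)]\le8K/B^2.$$

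By Markov's inequality,

$$\Pr[S\notin U_Z]\le32K/B^2. \tag{7}$$

*Step 3: Levels.* Define

$$h_z(s)=\sqrt N\,\mathrm E[\sigma\mid Z=z,S=s],\qquad H=\sqrt N\,\mathrm E[\sigma\mid Z,S,x].$$

By (5), $|H-h_Z(S)|\le4a$. Stationarity gives

$$h_Z(S')=(1-\rho)\,\mathrm E[H\mid Z,S']. \tag{8}$$

Hence $\mathrm E(H-h_Z(S'))^2\le \mathrm EH^2-\mathrm Eh_Z(S)^2\le16a^2$, and so

$$\mathrm E(h_Z(S')-h_Z(S))^2\le64a^2. \tag{9}$$

*Step 4: Currents.* For any set of states $\Phi$ and $0\le y\le\sqrt N$, define

$$J^z_\Phi(y)=N\,\mathrm E\big[(H-y)_+\big(\mathbf 1\{S\in\Phi\}-(1-\rho)\mathbf 1\{S'\in\Phi\}\big);\,Z=z\big].$$

The test function $(H-y)_+$ is used here as in Tanaka's formula for local time. By (8) and Jensen's inequality,

$$(1-\rho)\,\mathrm E[(H-y)_+\mid Z=z,S'=s]\ge(h_z(s)-y)_+ .$$

Given $Z=z$ and $S=s$, the variable $H$ has mean $h_z(s)$ and lies within $4a$ of it. Therefore

$$J^z_{\{s\}}(y)\le4aN\Pr[Z=z,S=s]\ \mathbf 1\{|h_z(s)-y|<4a\}. \tag{10}$$

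The sign of $p(S)-c_Z$ equals $\sigma$ with probability at least $1-K/a^2=0.99$. Thus $\mathrm E|H|\ge0.98\sqrt N$. Since $|H|\le\sqrt N$, at least $0.9W$ values of $z$ satisfy $\mathrm E[|H|\mid Z=z]\ge0.8\sqrt N$.

Call $(z,y)$ a *candidate* if $z$ is one of these values and $y$ is an integer in $[\sqrt N/8,\sqrt N/4]$. There are at least $W\sqrt N/10\ge N/(60B)$ candidates, and at most $N$. Because $\mathrm E[H\mid Z]=0$, the current of the whole cube at a candidate is

$$\rho\,\frac NW\,\mathrm E[(H-y)_+\mid Z=z]\ge\rho\,\frac NW\,(0.4-0.25)\sqrt N\ge2.$$

We discard two kinds of candidate.

- Discard those at which the complement of $U_z$ has current greater than 1. By (7) and (10), there are at most $36a^2\cdot32KN/B^2\le N/(240B)$ of them.
- Discard those with more than $2160aB$ states of $U_z$ whose levels lie within $4a$ of $y$. Each state is counted at most $9a$ times, so there are at most $N/(240B)$ of these.

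At least $N/(120B)$ candidates remain.

*Step 5: Assembly.* Put $o_z=4z\lceil\sqrt N\rceil$ and $U=\bigcup_zU_z$. For $s\in U_z$, set

$$h(s)=o_z+h_z(s),\qquad \mu(s)=N\Pr[Z=z,S=s].$$

The bands are $o_z+[0,\sqrt N]$, and $J_\Phi(o_z+y)=J^z_{\Phi\cap U_z}(y)$. The sites are the points $o_z+y$ for the remaining candidates.

Step 4 gives (P2). Each observation has conditional probability at least $1/4$, so (6) and (9) give $\sum_m w(m)e(m)\le4(64a^2+32\sqrt K)$. This is (P1).

For (P3), let $\nu_\Phi$ be $N$ times the law of $o_Z+H$ restricted to the event $\{S\notin\Phi\cap U_Z,\ S'\in\Phi\cap U_Z\}$. Adding the indicator of this event to the coefficient of $(H-y)_+$ in the definition of the current makes that coefficient nonnegative. This proves convexity. Transitions with $S\in U_Z$ give the stated atoms. Those with $S\notin U_Z$ are bounded by (6). □

### B.2. One Necessary Move at Each Scale

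Define

$$n_1=\lceil\log_2(2^{12}Lq2^q)\rceil,\qquad t_k=4^{n_k},\qquad n_{k+1}=t_k^{10}.$$

Let $M$ be the largest $k\ge1$ with $n_{k+1}\le b$, or $M=0$ if there is none. In both cases $b<n_{M+2}$. Our task is to bound $M$, so assume $M\ge1$. For $k\le M$ we repeatedly use

$$\sqrt{t_k}\ge2^{12}Lq2^q,\qquad N\ge2^{t_k^{10}}.$$

In particular, Lemma 3 applies.

Order the positions by decreasing total rate of the moves that flip them. Let $F_k$ consist of the first $n_k$ positions. By (4), a position outside $F_{k+1}$ is flipped at total rate at most $q2^{q+1}/n_{k+1}\le t_k^{-9}$.

A *$k$-cell* is a maximal subset of $U$ whose states agree outside $F_k$. It has at most $\sqrt{t_k}$ states.

**Lemma 4 (Nested cells).** *Every site $y$ has cells $\Phi_1(y)\subseteq\dots\subseteq\Phi_{M+1}(y)$, where $\Phi_k(y)$ is a $k$-cell and $J_{\Phi_k(y)}(y)\ge1/L$.*

*Proof.* Call a set rich if it contains $i\ge1$ neighbors of $y$ and has current at least $i/L$ at $y$. By (P2), $U$ is rich. A set without neighbors has nonpositive current. By additivity, every partition of a rich set therefore has a rich part. Descend from $U$ through the cells. □

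For $k\le M$, let $I_k(y)$ be the component of $\{J_{\Phi_k(y)}>0\}$ that contains $y$. By (P2), its length is at most $2L\sqrt{t_k}$. It is thus an open interval inside a band, and the current vanishes at both ends. Let $d_k(y)$ be the distance from $y$ to the nearer end. We call the pair $(\Phi_k(y),I_k(y))$ a *piece*.

The convex function in (P3) lies below its chord over $I_k(y)$. At $y$, the chord of $(u-\cdot)_+$ exceeds that function by at most $d_k(y)$, and by 0 if $u\notin I_k(y)$. Hence

$$\nu_{\Phi_k(y)}(I_k(y))\ge\frac1{L\,d_k(y)}. \tag{11}$$

A move has *scale $k$* if $V(m)\subseteq F_{k+1}$ and $V(m)\not\subseteq F_k$. A *witness* for it at a site $y$ is a state $s\in\Phi_{k+1}(y)$ that enables it and satisfies

$$\mu(s)\ge t_k^{-9},\qquad |h(s)-y|\le t_k .$$

The move is *active* if it has witnesses at $t_k^{-9}N$ or more sites. Let $\varphi_k$ be the total rate of the active moves of scale $k$. By (4), $\sum_k\varphi_k\le2^{q+1}$.

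**Lemma 5 (Slow moves force long pieces).** *For $k\le M$ and $D\ge1$,*

$$\#\{y\in Y:d_k(y)\le D\}\le8LD^2\varphi_kN+N/t_k .$$

*Moreover, $\varphi_k\ge t_k^{-3}$.*

*Proof.* Write $t=t_k$. Call a site *light* if the states with level within $t$ of it have total mass at most $t^3$. At most $3N/t^2$ sites are not light.

Every non-foreign atom counted in (11) comes from a source $s$ with $|h(s)-y|\le t$ and a move with $V(m)\not\subseteq F_k$. We bound three contributions to (11), each summed over the light sites.

*(a) Moves that flip a position outside $F_{k+1}$.* For a given source and target, these moves all flip one fixed such position. Their total rate is at most $t^{-9}$. There are at most $t$ targets, so they contribute at most $t^3\cdot t\cdot t^{-9}$ per site. The sum is at most $t^{-5}N$.

*(b) Inactive moves of scale $k$.* For a given site, such a move has at most $t$ sources, all in $\Phi_{k+1}(y)$. Their total mass is at most $t^{-8}$ if the site has no witness, and at most $t^3$ otherwise. By (4), the sum is at most $2^{q+1}(t^{-8}+t^{-6})N\le t^{-5}N$.

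*(c) Foreign mass.* A piece serves at most $t$ sites, and distinct pieces with the same cell have disjoint intervals. The sum is at most $tL\sqrt N\le t^{-5}N$.

Together these contributions exceed $t^{-2}$ at no more than $3N/t^3$ light sites. Also $t^{-2}\le1/(2Ld_k(y))$. So at all but $N/t$ sites, active moves of scale $k$ supply at least $1/(2Ld_k(y))$ to (11).

Their supply, summed over distinct pieces, is at most $\varphi_kN$. Thus at most $2LD\varphi_kN$ pieces receive $1/(2LD)$ or more. Each piece has at most $4D$ sites within $D$ of an end, which proves the first claim.

Taking $D=t$ counts all sites. This gives $\varphi_k\ge1/(16L^2t^2)\ge t^{-3}$. □

Choose an active move $m_k$ of scale $k$ that minimizes $e(m)$, and let $G_k$ be its guard. By (P1),

$$\sum_{k\le M}\varphi_k\,e(m_k)\le L. \tag{12}$$

### B.3. The Guards Contain No Large Sunflower

**Lemma 6 (Sunflower bound).** *Let $\Gamma\subseteq G_j$. Let $\mathcal K\subseteq\{j+1,\dots,M\}$ be such that $\Gamma\subseteq G_k$ for all $k\in\mathcal K$, and the petals $G_k\setminus\Gamma$ use pairwise disjoint sets of positions. Then $|\mathcal K|<t_j^{35}$.*

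*Proof.* Write $t=t_j$ and $\gamma=t^{-12}$. A state can be a witness for $m_j$ at no more than $2t+1$ sites. So there is a set $X$ of $\eta N\ge t^{-11}N$ states, in which each $s$ is a witness at its own distinct site $y(s)$. Every $s\in X$ satisfies $\Gamma$ and lies in $\Phi_k(y(s))$ for all $k\in\mathcal K$. We count the indices of $\mathcal K$ in four classes.

*Class 1: Fewer than $\gamma N$ states of $X$ enable $m_k$.* Put

$$f_k(s)=2^{|G_k\setminus\Gamma|}\,\mathbf 1\{s\text{ satisfies }G_k\setminus\Gamma\}-1 .$$

Under the uniform measure on the cube, these functions are orthogonal and $\|f_k\|^2\le2^q$. For $k$ in this class, $\langle\mathbf 1_X,f_k\rangle\le2^q\gamma-\eta\le-\eta/2$. By Bessel's inequality, the class has at most $2^{q+2}/\eta\le t^{12}$ members.

*Class 2: The rate is high.* Put $D_k=(\gamma/(32L\varphi_k))^{1/2}$, and take the indices with $D_k<4t$. Each has $\varphi_k>\gamma/(512Lt^2)$. There are at most $2^{q+10}Lt^{14}\le t^{15}$ of them.

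For any other $k$, Lemma 5 shows that at most $\gamma N/4+N/t_k\le\gamma N/2$ sites have $d_k(y)\le D_k$. So at least $\gamma N/2$ states $s\in X$ enable $m_k$ and have $d_k(y(s))>D_k$. Call the jump from such a state *short* if

$$s+m_k\in U\quad\text{and}\quad|h(s+m_k)-h(s)|<D_k/4,$$

and *long* otherwise.

*Class 3: At least $\gamma N/4$ jumps are long.* Since $D_k^2\le1/\varphi_k\le t_k^3\le\sqrt N$,

$$\varphi_k\,e(m_k)\ge\varphi_k\cdot\frac\gamma4\cdot t^{-9}\cdot\frac{D_k^2}{16}=\frac{t^{-33}}{2048L}.$$

By (12), this class has at most $2048L^2t^{33}\le t^{34}$ members.

*Class 4: At least $\gamma N/4$ jumps are short.* Take a short jump from $s$ to $s'$, and put $y=y(s)$. Then $|h(s')-y|<D_k/4+t\le D_k/2$.

Let $y'$ be the site nearest to $h(s')$, with ties broken by a fixed rule. Then $|y'-y|<D_k<d_k(y)$, so $J_{\Phi_k(y)}(y')>0$. The cell $\Phi_k(y)$ therefore contains a neighbor $s''$ of $y'$.

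The states $s$ and $s''$ agree outside $F_k$, and $m_k$ has scale $k$. Hence $s'$ and $s''$ agree outside $F_{k+1}$ but do not agree outside $F_k$. The pair $(s',s'')$ thus determines $k$.

The state $s'$ determines $y'$, which has at most $L$ neighbors. So each $s'$ is the endpoint of a short jump for at most $L$ indices. Each index in this class uses at least $\gamma N/4$ distinct endpoints, and there are only $N$ states. The class has at most $4L/\gamma\le t^{13}$ members.

The four bounds sum to less than $t^{35}$. □

### B.4. Counting the Scales

Insert $G_1,\dots,G_M$, in this order, into a tree whose nodes carry sets of literals. The root carries $\emptyset$. Suppose a guard $G$ reaches a node that carries $\Gamma\subseteq G$.

- If $G\setminus\Gamma$ shares no position with the petal of any guard already stored there, store $G$ at that node.
- Otherwise choose a literal $\ell\in G\setminus\Gamma$ on a shared position, and continue to the child that carries $\Gamma\cup\{\ell\}$.

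The depth never exceeds $q$. Say that a node *opens* at time $k$ if its first guard is $G_k$. By Lemma 6, such a node stores at most $t_k^{35}$ guards. It therefore has at most $2q\,t_k^{35}\le t_k^{36}$ children.

Define increasing functions

$$f_0(k)=n_{k+2},\qquad f_{i+1}(k)=f_i^{(f_0(k))}(k).$$

Since $f_0(k)>k\,t_k^{36}$, the nodes opened by time $k$ together store fewer than $f_0(k)$ guards and have fewer than $f_0(k)$ children.

**Lemma 7 (Waiting time).** *Let $0\le i\le q$ and $1\le k\le k'\le M$. If no node of depth at most $q-i$ opens during $(k,k']$, then $k'<f_i(k)$.*

*Proof.* For $i=0$, all $k'$ guards are stored at nodes opened by time $k$.

Suppose the claim holds for $i$, and that no node of depth at most $q-i-1$ opens during $(k,k']$. Every node of depth $q-i$ that opens in this interval has a parent opened by time $k$. So there are fewer than $f_0(k)$ such openings. They cut the interval into at most $f_0(k)$ stretches. Applying the claim for $i$ to each stretch in turn gives $k'<f_i^{(f_0(k))}(k)$. □

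The root opens at time 1, so $M<f_q(1)$. This also holds when $M=0$.

It remains to compare $f_q$ with the Ackermann hierarchy. Put $k_*=40n_1+2$. Since $40n_{k+1}\le2^{40n_k}$, every $k\ge k_*$ satisfies

$$f_0(k)\le A_3(k+1+40n_1)\le A_3(2k)\le A_4(k).$$

We claim that $f_i(k)\le A_{i+4}^{(3)}(k)$ for all $k\ge k_*$. This holds for $i=0$. If it holds for $i$, then, using $k\le A_{i+4}^{(k)}(1)$,

$$f_{i+1}(k)\le A_{i+4}^{(3A_4(k))}(k)\le A_{i+5}\big(3A_4(k)+k\big)\le A_{i+5}^{(3)}(k).$$

Finally,

$$b<f_0(M)\le f_0(f_q(k_*))\le A_{q+4}^{(4)}(k_*)\le A_{q+5}(k_*+4).$$

Since $k_*=O(q+\log K)$, Theorem 2 follows. □

## Appendix C. Proof of Theorem 3

We may assume that $b$ is large. Put $n=\lfloor(b-3)/2\rfloor$ and $Q=2^n$. The state holds an $n$-bit integer $v$, scratch bits $s_1,\dots,s_n$, a direction bit, and two mode bits.

Replace each observation by a fair bit with probability $1/2$, so that its bias becomes $\vartheta=1/4+\theta/2$. Put $\hat p=(v+1/2)/Q$. The readout is $2\hat p-1/2$, clipped to $[0,1]$.

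The learner cycles through three modes. It leaves each mode with a fixed probability per step, independently of the rest of the state. On the other steps it acts as follows.

*Test mode.* With probability $c_i$, bit $s_i$ is offered a value. For $i>1$, the value is $s_{i-1}$. For $i=1$, select one bit of $v$ as in Algorithm 1, using a fair bit if none is selected. This produces a $\mathrm{Bernoulli}(\hat p)$ bit, and the observation is offered if it differs from that bit. The offers to $s_1$ thus have odds

$$z=\frac{\vartheta(1-\hat p)}{(1-\vartheta)\hat p}.$$

An offer is accepted with probability $\epsilon$ if $i<n$ and $s_i=s_{i+1}$. Otherwise it is always accepted. On leaving the mode, copy $s_n$ to the direction bit, with 1 meaning up.

*Clear mode.* Set a uniformly chosen scratch bit to 0. On leaving the mode, set $s_1=1$.

*Carry mode.* Choose $i$ uniformly. If $s_i=1$, clear it and flip the $i$-th least significant bit of $v$. If $i<n$ and this flip produces a carry or borrow in the stored direction, set $s_{i+1}=1$.

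Including the mode bits, no step touches more than six positions.

*Step 1: Each scratch bit squares the odds.* Put

$$z_1=z,\qquad z_{i+1}=\frac{z_i(z_i+\epsilon)}{1+\epsilon z_i}.$$

Freeze $s_{i+1}$ at 0 or at 1. We claim that sufficiently separated rates $c_1\gg\dots\gg c_i$ bring the equilibrium odds of $s_i$ arbitrarily close to $\epsilon z_i$ or $z_i/\epsilon$, respectively.

For $i=1$ these values are exact. For the inductive step, note that the chain on $s_1,\dots,s_i$ with $s_{i+1}$ frozen is finite and irreducible. As $c_{i+1}\to0$, the stationary law of these bits given $s_{i+1}$ therefore tends to the frozen equilibrium. The ratio of the rates of upward and downward offers to $s_{i+1}$ is then arbitrarily close to

$$\frac{\epsilon z_i/(1+\epsilon z_i)}{\epsilon/(\epsilon+z_i)}=z_{i+1}.$$

Including the acceptance factor $\epsilon$ proves the claim. The last bit has no such factor, so its odds approach $z_n$. As $\epsilon\to0$, we have $z_n\to z^{Q/2}$. All these limits are uniform over $\vartheta\in[1/4,3/4]$ and the finitely many values of $v$.

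*Step 2: Choice of rates.* Choose $\epsilon$, and then the $c_i$, so that the equilibrium odds of $s_n$ are within a factor 2 of $z^{Q/2}$. Make the clear and carry modes long enough that, with probability at least $1-Q^{-3}$, they change $v$ by one unit modulo $Q$ in the stored direction.

Finally, make the test mode long enough to meet two conditions. It occupies a fraction at least $1-Q^{-2}$ of the time. From any initial scratch contents, the direction it outputs has odds within a factor 4 of $z^{Q/2}$.

*Step 3: The error.* Let $X=Q|\hat p-\vartheta|$ at the start of a cycle. Since $|\ln z|\ge4|\hat p-\vartheta|$, the direction points toward $\vartheta$ with probability at least $3/4$ whenever $X\ge2$. Wrapping around an end of the range has probability $e^{-\Omega(Q)}$. The value $X'$ at the next cycle therefore satisfies

$$\mathrm E[X'^3-X^3\mid\text{state}]\le-X^2+O(1).$$

Under any stationary law of the learner, it follows that $\mathrm EX^2=O(1)$ at entry to the test mode. During that mode $v$ is fixed, and the exit probability does not depend on $v$. The same bound therefore holds conditionally on being in the mode. The other modes add at most $Q^{-2}$ to the mean squared error.

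The Cesàro limit of the state distribution is stationary. Hence the long-run average squared error is $O(Q^{-2})=O(2^{-b})$. □
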